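\documentclass[final]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathcal R}
\newcommand\N{\mathcal N}
\newcommand\F{\mathcal F}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{The cost of rank-completing constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\footnotesize {\bf Abstract.}
A consistent $n\times n$ system $Ax=b$ of nullity $k$, subject to $k$
constraints $C^*x=f$, can be solved by applying GMRES to $A+PC^*$ with a
random matrix $P$. We ask how many products with $A$ this takes, and whether
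any method takes fewer. Suppose that the nonzero spectrum is real, with
convergence factor $e^{-g}$, and that the projection of $C$ onto the nullspace
has smallest singular value $\nu$. We prove that every randomized algorithm
needs, to first order, $(k\log(1/\nu)+\log(1/\eps))/g$ products in the worst
case to reach relative residual $\eps$. GMRES attains this count, including
its constant, with an overhead of $(\log n)/g$, provided that the {\em
entries} of $P$ have unit size. If the {\em columns} have unit size, as was
originally recommended, the overhead can be $k(\log n)/(2g)$.}\\

\section{Introduction}

Singular linear systems often come with side conditions that select one of
their solutions. If $A\in\mathbb R^{n\times n}$ has nullity $k\ge1$ and
$C\in\mathbb R^{n\times k}$, the problem is to solve
\begin{equation}\label{problem}
 Ax=b,\qquad C^*x=f ,
\end{equation}
where $b$ lies in the range of $A$ and $C^*$ is the transpose of $C$.
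Sifuentes, Gimbutas and Greengard \cite{SGG}, motivated by integral equations,
proposed the following procedure.
\begin{enumerate}
\item Draw a random matrix $P\in\mathbb R^{n\times k}$.
\item Apply a solver such as GMRES to
\begin{equation}\label{square}
 Mx=b+Pf,\qquad M=A+PC^* .
\end{equation}
\end{enumerate}
They bounded the condition number of $M$, and concluded that the columns of
$P$ should be roughly unit vectors, scaled by $\|A\|$.

The condition number does not determine the number of iterations, however.
In this note we ask what the constraints cost in products with $A$, and
whether (\ref{square}) is the cheapest way to impose them.

\begin{definition}
Fix $K\ge1$ and a finite union $E$ of nondegenerate compact real intervals,
with $0\notin E$. Write $\N(A)$ and $\R(A)$ for nullspace and range, and let
the columns of $N$ be an orthonormal basis of $\N(A)$. For $0<\nu\le1$, the
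problem (\ref{problem}) is {\em $\nu$-admissible} if $A$ is diagonalized by a
matrix of condition number at most $K$, exactly $k$ of its eigenvalues are
zero, the others lie in $E$, and
\[
 \|C\|\le1,\qquad \sigma_{min}(C^*N)\ge\nu,\qquad b\in\R(A).
\]
A vector $\hat x$ is an {\em $\eps$-solution} if
$\|b-A\hat x\|+\|f-C^*\hat x\|\le\eps(\|b\|+\|f\|)$.
\end{definition}

Let $g_E$ be the Green's function of $\mathbb C\setminus E$ with pole at
infinity, and set
\begin{equation}\label{Ldef}
 g=g_E(0),\qquad L=k\log\frac1\nu+\log\frac1\eps .
\end{equation}
For example, $g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ when $E=[1,\kappa]$.
Without constraints, about $\log(1/\eps)/g$ products suffice. With them, our
worst-case results are as follows, apart from terms logarithmic in the
counts shown.
\begin{center}
\begin{tabular}{lll}
GMRES, entries of $P$ of unit size & at most $(L+\log n)/g$ & (Theorem \ref{upper})\\[2pt]
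GMRES, columns of $P$ of unit size & at least $(L+\frac k2\log n)/g$ & (Theorem \ref{krylov})\\[2pt]
any randomized algorithm & at least $L/g$ & (Theorem \ref{lower})
\end{tabular}
\end{center}
Thus, for fixed $k$, small $\nu$ and $\eps$, and $L^2\ll n\le e^{o(L)}$, the
complexity of (\ref{problem}) is $(1+o(1))L/g$. The procedure of \cite{SGG}
attains it once $P$ has been multiplied by $\sqrt n$.

Work on random rank completion has concentrated on conditioning and accuracy;
see \cite{PQ,PZ,SS} and the survey \cite{EKN}. For semidefinite $A$, one can
apply the outlier estimate of Axelsson and Lindskog \cite{AL} to $A+CC^*$.
That matrix may have $k$ eigenvalues of order $\nu^2$, so the estimate contains
$2k\log(1/\nu)$, twice the optimal term. GMRES under low-rank perturbation is
studied in \cite{CSE,HN}. From Hyv\"onen and Nevanlinna \cite{HN} we take the
idea of cancelling the poles of the resolvent with a scalar function.

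For nonsingular systems, lower bounds against randomized algorithms appear in
\cite{BHSW,CEMMU,DEM,DMMM,Shamir}. In the positive definite case, they reach
the Chebyshev constant for the term $\log(1/\eps)$ \cite{DMMM}. The bound of
\cite{DEM} for $k$ outlying singular values concerns large outliers and has
only an additive term $k$; small outliers are the subject of
\cite[Problem 2.7]{Simons}. A multiplicative factor $k$ is known when $k$
eigenvectors must be returned \cite{SER}, where progress is measured by a
determinant, as it will be here. The difficulty in (\ref{problem}) is that
there is one right-hand side and one output vector. We must show that $k$
separate computations are nevertheless unavoidable.

The role of the scale can be seen from the case $k=1$ with $A$ symmetric. If
the entries of $P$ have size $\tau$, the new eigenvalues of $M$ solve
\[
 1=C^*(zI-A)^{-1}P=\frac{(C^*N)(N^*P)}{z}+\mbox{(terms with poles in $E$)}.
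\]
Away from $E$ the last term has size $\tau$, although
$\|P\|\approx\tau\sqrt n$. For $\tau\le1$ we therefore expect an eigenvalue of
size $\tau\nu$, and a delay of $\log(1/(\tau\nu))/g$ iterations. This suggests
raising $\tau$ from $n^{-1/2}$ to $1$.

Section \ref{sec:gmres} justifies this suggestion, Section \ref{sec:lower}
proves the general lower bound, and Section \ref{sec:general} treats matrices
for which only the singular values are controlled.

\section{Mathematical preliminaries}

We work in exact real arithmetic, with $\|\cdot\|=\|\cdot\|_2$. The letter $c$
denotes a sufficiently large constant that depends only on $k$, $E$ and $K$,
and may change from one occurrence to the next. Constants with subscripts are
fixed once chosen.

For a scalar or vector polynomial $p$ of degree at most $m$, $m\ge1$, let
$\|p\|_E=\max_{x\in E}\|p(x)\|$. We use four known facts.
\begin{enumerate}
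\item[(F1)] The Bernstein--Walsh inequality states that
$\|p(z)\|\le e^{mg_E(z)}\|p\|_E$ \cite[(2.4)]{CSZ}. The function $g_E$ is
smooth near $0$, and comparison with a single interval gives
$g_E(z)\le c\dist(z,E)^{1/2}$.
\item[(F2)] By Markov's inequality on each interval, $p$ is Lipschitz on $E$
with constant $cm^2\|p\|_E$.
\item[(F3)] There is a real polynomial $\psi_m$ of degree at most $m$ with
$\psi_m(0)=1$ and $\|\psi_m\|_E\le ce^{-gm}$ \cite[(1.8)]{CSZ}.
\item[(F4)] The singular values of a $d\times l$ standard Gaussian matrix,
$d\ge l$, lie within $\sqrt l+t$ of $\sqrt d$ with probability at least
$1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}.
\end{enumerate}

Both lower bounds use a spectrum that fills $E$, as far as polynomials of a
given degree can detect.

\begin{lemma}\label{nodes}
There is a constant $c_1$ with the following property. If $m\ge1$ and
$d\ge c_1m^2$, there is a diagonal $d\times d$ matrix $\Lambda$ whose diagonal
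entries lie in $E$, at distance at least $1/(cm^2)$ from
$\mathbb R\setminus E$, such that the following holds. Let
$\gamma_1,\dots,\gamma_l\in\mathbb R^d$ be independent standard Gaussian
vectors, with $l\le m+2k$. With probability at least $0.99$,
$\|[\gamma_1,\dots,\gamma_l]\|\le2\sqrt d$ and
\begin{equation}\label{norming}
 \Big\|\sum_{j=1}^l p_j(\Lambda)\gamma_j\Big\|\ge\frac{\sqrt d}{cm^2}\,\|p\|_E
\end{equation}
for all $p=(p_1,\dots,p_l)\in\mathbb R[z]^l$ of degree at most $m$.
\end{lemma}

\begin{proof}
On each interval of $E$, take as nodes the zeros of the Chebyshev polynomial of
degree $m+1$. They have the stated distance from the endpoints. By discrete
orthogonality, each Chebyshev coefficient of $p$ is at most twice the maximum
of $\|p\|$ over the nodes. Hence $\|p(\lambda)\|\ge\|p\|_E/(2m+2)$ at some node
$\lambda$.

Let every node occur at least $d'\ge d/(cm)$ times in $\Lambda$. For large
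$c_1$ we have $d'\ge16l$. Select $d'$ rows of $[\gamma_1,\dots,\gamma_l]$
belonging to the node $\lambda$, and call this block $\Gamma_\lambda$. By (F4),
all these blocks have $\sigma_{min}\ge\sqrt{d'}/2$, and the whole matrix has
norm at most $2\sqrt d$, except with probability $cme^{-d'/32}\le0.01$. The
vector in (\ref{norming}) contains $\Gamma_\lambda p(\lambda)$ as a subvector.
\end{proof}

\section{Solving the constrained system by GMRES}\label{sec:gmres}

Let $P$ have independent centered Gaussian entries of variance $\tau^2$, where
$n^{-1/2}\le\tau\le1$. (Changing these limits by constant factors affects only
$c$.) Let $\eps\le1/10$, and put
\[
 \ell=k\log\frac1{\tau\nu}+\log\frac{\tau n}{\eps}.
\]
GMRES is started from zero and is not restarted.

\begin{theorem}\label{upper}
Let (\ref{problem}) be $\nu$-admissible and let $m\ge(\ell+c\log\ell)/g$. With
probability at least $0.9$, the $m$th GMRES iterate for (\ref{square}) is an
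$\eps$-solution of (\ref{problem}).
\end{theorem}

\begin{proof}
Assume that $\|b\|+\|f\|=1$, and put $r_0=b+Pf$ and $j=m-k$. Define
\[
 R(z)=(zI-A)^{-1},\qquad F(z)=I-C^*R(z)P,\qquad h(z)=z^k\det F(z).
\]
If $\det(zI-A)=z^k\chi(z)$, then $h(z)=\det(zI-M)/\chi(z)$. Thus $h$ and
\[
 y(z)=h(z)(zI-M)^{-1}r_0=\adj(zI-M)\,r_0/\chi(z)
\]
are rational functions whose finite poles lie in $E$. The Woodbury formula
gives
\begin{equation}\label{woodbury}
 y=z^k\big[(\det F)\,Rb+RP\,(\adj F)\,(C^*Rb+f)\big].
\end{equation}

Let $\Gamma$ be the contour $\dist(z,E)=a/j^2$. The constant $a>0$ is chosen so
small that $\Gamma$ surrounds each interval separately and $2a<\dist(0,E)$. On
$\Gamma$ we have $\|R\|\le cj^2$ and, by (F1) and (F3), $|\psi_j|\le ce^{-gj}$.
With $\Psi=(1+\|C^*RP\|)^k$, it follows from (\ref{woodbury}) that
\[
 |h|\le c\Psi,\qquad \|y\|\le cj^4(1+\|P\|)\Psi\qquad\mbox{on }\Gamma .
\]
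The real and imaginary parts of each entry of $C^*RP$ are centered Gaussians of
variance at most $\tau^2\|R\|^2$. Therefore $\mathbb E\Psi\le cj^{2k}$,
independently of $n$.

The spectral projector of $A$ at zero has the form $NJ^*$ with $J^*N=I$, so
$\sigma_{min}(J)\ge1$. Moreover, $|h(0)|=|\det(C^*N)|\,|\det(J^*P)|$, and
$J^*P$ is distributed as $\tau(J^*J)^{1/2}$ times a $k\times k$ standard
Gaussian matrix. Let $V$ be an orthonormal basis of $\N(A^*)$. With probability
at least $0.9$, we then have
\begin{equation}\label{events}
 \oint_\Gamma\Psi\,|dz|\le cj^{2k},\qquad |h(0)|\ge\frac{(\tau\nu)^k}{c},\qquad
 1+\|P\|\le c\tau\sqrt n,\qquad \|(V^*P)^{-1}\|\le\frac c\tau .
\end{equation}

Let $p$ be the polynomial part of $\psi_jh$ at infinity. It is real, has degree
at most $m$, and satisfies $\psi_jh-p=O(1/z)$. We may therefore replace $p$ by
$\psi_jh$ in Cauchy's formulas for $p(M)$ and $p(0)$ over a large circle.
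Contracting the circle to $\Gamma$ yields
\[
 p(M)r_0=\frac1{2\pi i}\oint_\Gamma\psi_j\,y\,dz,\qquad
 p(0)=h(0)+\frac1{2\pi i}\oint_\Gamma\psi_j\,h\,\frac{dz}z .
\]
The last integral is at most $cj^{2k}e^{-gj}$ in modulus. Since
$(\tau\nu)^k\ge e^{-\ell}$, the hypothesis on $m$ gives $|p(0)|\ge|h(0)|/2$.
Using $p/p(0)$ as a trial polynomial, we find that the residual $r_m$ of the
GMRES iterate $\hat x$ satisfies
\[
 \|r_m\|\le cj^{2k+4}e^{-gj}(\tau\nu)^{-k}\,\tau\sqrt n .
\]

Finally, $r_m=(b-A\hat x)+P(f-C^*\hat x)$. As in \cite[Theorem 2]{SGG},
multiplication by $V^*$ gives $f-C^*\hat x=(V^*P)^{-1}V^*r_m$. By
(\ref{events}),
\[
 \|b-A\hat x\|+\|f-C^*\hat x\|\le c\sqrt n\,\|r_m\|
 \le cj^{2k+4}e^{\ell-gj}\,\eps\le\eps . \qedhere
\]
\end{proof}

For $\tau=1$ we have $\ell=L+\log n$, so the dimension is paid for once rather
than once per constraint.

\subsection{Choosing the scale of the perturbation}

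The dependence on $\tau$ is real, and no other choice of iterate from the same
Krylov space removes it. Put $\ell'=\ell-\frac12\log n$.

\begin{theorem}\label{krylov}
Let $\eps\le1/c$ and $n\ge c\ell'^2$. There is a $\nu$-admissible problem with
diagonal $A$ for which, with probability at least $0.9$, the span of
$r_0,Mr_0,\dots,M^{m-1}r_0$ contains no $\eps$-solution for any
$m\le(\ell'-c\log\ell')/g$. Here $r_0=b+Pf$.
\end{theorem}

\begin{proof}
Take $\Lambda$ from Lemma \ref{nodes}, with dimension $n-k$ and degree
$m_0=\lceil\ell'/g\rceil$. Let $A=0_k\oplus\Lambda$, $C^*=(\nu I_k,\,0)$, $b=0$
and $\|f\|=1$. Partitioning $P$ into blocks $P_1,P_2$, we have
\[
 M=\begin{pmatrix}S&0\\ \nu P_2&\Lambda\end{pmatrix},\qquad S=\nu P_1,\qquad
 x=\begin{pmatrix}f/\nu\\0\end{pmatrix}.
\]
If $\hat x$ lies in the Krylov space, then $x-\hat x=p(M)x$ with
$p(z)=1+a_1z+\dots+a_mz^m$. Define the vector polynomial $q$ by
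\begin{equation}\label{divided}
 (zI-S)\,q(z)=p(z)f-p(S)f .
\end{equation}
The two blocks of $p(M)x$ are $p(S)f/\nu$ and $\sum_jq_j(\Lambda)P_2e_j$. If
$\hat x$ is an $\eps$-solution and $m\le m_0$, then, on the event of Lemma
\ref{nodes},
\[
 \|p(S)f\|\le\eps,\qquad \|q\|_E\le cm_0^2\,\eps/(\tau\sqrt n).
\]

Let $\hat q_i$ be the coefficient of $z^i$ in $q$. By (\ref{divided}),
$f-p(S)f=-S\hat q_0$ and $\hat q_{i-1}=a_if+S\hat q_i$. Hence
\[
 f+\sum_{i=1}^{k-1}a_iS^if=p(S)f-S^k\hat q_{k-1}.
\]
The distance from $f$ to the span of $Sf,\dots,S^{k-1}f$ is almost surely
positive, and its law depends only on $k$. With probability $0.95$, it is at
least $1/c$ and $\|S\|\le c\tau\nu$. Cauchy's estimate on $|z|=1/m_0$, together
with (F1), gives $\|\hat q_{k-1}\|\le cm_0^{k-1}e^{gm}\|q\|_E$. Thus
$1/c\le\eps+cm_0^{k+1}e^{gm-\ell'}$, and the result follows.
\end{proof}

\begin{remark}
Columns of unit size correspond to $\tau=n^{-1/2}$, for which
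$\ell'=L+\frac k2\log n$. If $\nu$ and $\eps$ are fixed and $n\to\infty$, the
worst-case count is then at least $k/2-o(1)$ times that for $\tau=1$.
Conditioning points the other way. In the example above with $\nu=1$, block
inversion shows that $\|M\|$ and $\|M^{-1}\|$ are typically of order
$\tau\sqrt n$ and $\sqrt n$. For $k\ge3$, the better conditioned of the two
systems is the slower one.
\end{remark}

\section{Bounding the cost of an arbitrary algorithm}\label{sec:lower}

We now allow any algorithm that is given $C$, $b$ and $f$, and learns about $A$
by applying it to vectors. The vectors and the output may be arbitrary Borel
functions of the available data and of a random seed.

\begin{theorem}\label{lower}
Let $\nu,\eps\le1/c$ and $n\ge cL^2$. Suppose that an algorithm uses at most $T$
products and returns an $\eps$-solution with probability at least $1/2$ for
every $\nu$-admissible problem with symmetric $A$. Then
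\[
 T\ge\frac{L-c\log L}{g}.
\]
\end{theorem}

The proof occupies the rest of this section. We hide a $k\times k$ Gaussian
matrix $G$, at scale $\nu$, in the product $C^*N$, so that solving
(\ref{problem}) requires solving $Gy=f$. A determinant measures the precision
with which $G$ can be known, and after $T$ products it is at most about
$e^{gT}$. We then show that each of the first $k-1$ directions of $G$ uses up a
factor of about $1/\nu$, and that the last requires $1/(\nu\eps)$.

\subsection{A random family of problems}

We may assume that $T\le m=\lceil L/g\rceil$. Since $\eps\le1/c$, we may also
assume that $L$ is large, and absorb constants into powers $L^c$. Take
$d=\lceil c_1m^2\rceil$ and $\Lambda$ from Lemma \ref{nodes}, and set
$\xi=L^{-8}$. We construct problems of order $d+k$. For larger $n$, append a
known block $\lambda I$, $\lambda\in E$, to $A$, and zero rows to $C$.

Let $U$, $W$ and $G$ be independent. Here $U$ is a Haar orthogonal $d\times d$
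matrix, $W$ is a standard Gaussian element of the space of symmetric
$d\times d$ matrices with the Frobenius norm, and $G$ is a standard Gaussian
$k\times k$ matrix. Put
\[
 H_0=(\Lambda^{-1}+\xi W)^{-1},\qquad H=UH_0U^*,\qquad \Theta=H^{-1}.
\]
Let $\Omega$ be the event that $\|W\|_F\le10d$ and $\|G\|,\|G^{-1}\|\le c_2$. The
bound on $W$ implies
\begin{equation}\label{close}
 \|H_0-\Lambda\|_F\le cL^{-6}.
\end{equation}
We choose $c_2$ so that $\mathbb P(\Omega)\ge0.98$ and
$\|H\|,\|\Theta\|\le c_2$ on $\Omega$.

Let $X=[X_1,X_2]$ consist of the first $2k$ columns of $I_d$, in two groups of
$k$. With $\mu=2c_2\nu$, define
\begin{equation}\label{data}
 \Phi=X_2^*\Theta X_2,\qquad D=\mu G-\tfrac12\xi X_1^*\Theta X_2,
\end{equation}
and
\[
 A=\begin{pmatrix}H&-\xi X_2\\-\xi X_2^*&\xi^2\Phi\end{pmatrix},\qquad
 C^*=\big(\tfrac12X_1^*,\ D\big),\qquad b=0,\qquad f=e_1 .
\]
The nullspace of $A$ is spanned by the columns of
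$N_0=\binom{\xi\Theta X_2}{I}$, and $C^*N_0=\mu G$. On $\Omega$ we have
$\|N_0\|\le2$ and $\|C\|\le1$. By (\ref{close}) and Weyl's inequality, the
nonzero eigenvalues of $A$ lie in $E$. The problem is therefore
$\nu$-admissible on $\Omega$.

If $(\hat x_1,\hat x_2)$ is an $\eps$-solution, the first block row of $A$ gives
$\|\hat x_1-\xi\Theta X_2\hat x_2\|\le c_2\eps$. The constraints then show that
$\hat y=\mu\hat x_2$ satisfies
\begin{equation}\label{success}
 \|G\hat y-f\|\le c\eps .
\end{equation}

We give $D$ and $\Phi$ to the algorithm. A product with $A$ can then be computed
from one product with $H$. After fixing the seed, we have a deterministic
algorithm that achieves (\ref{success}) with probability at least $0.49$. We
may assume that it applies $H$ to exactly $T$ orthonormal vectors
$v_1,\dots,v_T$. Write
\[
 V_t=[v_1,\dots,v_t],\qquad Y_t=HV_t,\qquad B_t=X^*(I-\Pi_t)X,
\]
where $\Pi_t$ is the orthogonal projector onto $\R(Y_t)$. Let $\F_t$ be the
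$\sigma$-field generated by $D$, $\Phi$ and $Y_t$. It determines $B_t$ and
$v_{t+1}$. Clearly $I=B_0\succeq B_1\succeq\cdots$. We call the time $t$ {\em
regular} if $B_t$ is nonsingular.

\subsection{Measuring the progress of the algorithm}

The first step in the next proof is a form of the reduction from adaptive to
Krylov algorithms due to Chewi et al.\ \cite{Chewi}; see also
\cite{DEM,Shamir}. We keep track of the degrees of minors, rather than of single
polynomials.

\begin{lemma}\label{volume}
With probability at least $0.98$, $\det B_T\ge L^{-c}e^{-2gT}$.
\end{lemma}

\begin{proof}
Condition on $W$ and $G$, and generate $U$ only as it is needed. First generate
$U^*X=\Gamma_0J$, where $\Gamma_0=[\gamma_1,\dots,\gamma_{2k}]$ is standard
Gaussian and $J=(\Gamma_0^*\Gamma_0)^{-1/2}$. This determines $X^*\Theta X$, and
hence $D$ and $\Phi$. At step $t$, generate $U^*v_t$ and then
$U(H_0U^*v_t)=Hv_t$.

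After step $t$, the map $U^*$ is specified on $\mathcal K_t=\R([X,V_t,Y_t])$. By
the invariance of Haar measure, it is conditionally a uniformly random
isometry from $\mathcal K_t^\perp$ onto $(U^*\mathcal K_t)^\perp$. The image of
a new unit vector of $\mathcal K_t^\perp$ can thus be generated by projecting
and normalizing a fresh Gaussian vector. We obtain $l=2k+T$ independent standard
Gaussian vectors with
\[
 U^*v_t\in U^*\mathcal K_{t-1}+\mathbb R\gamma_{2k+t},\qquad t=1,\dots,T .
\]

For $p\in\mathbb R[z]^l$, let $\ev(p)=\sum_jp_j(H_0)\gamma_j$. Let
$\mathcal P_0=\mathbb R^l$ be the space of constant vectors. If
$U^*\mathcal K_{t-1}\subset\ev(\mathcal P_{t-1})$, then $U^*v_t=\ev(q_t)$ for
some $q_t\in\mathcal P_{t-1}$, and $U^*Hv_t=\ev(zq_t)$. The inclusion therefore
persists if we set
\[
 \mathcal P_t=\mathcal P_{t-1}+\mathbb R\,zq_t .
\]

Every minor of a matrix with columns in $\mathcal P_t$ has degree at most $t$.
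To see this, write each column as an element of $\mathcal P_{t-1}$ plus a real
multiple of $zq_t$, and expand by multilinearity. Terms containing $zq_t$ twice
vanish. Each remaining term is a minor with columns in $\mathcal P_{t-1}$,
multiplied by at most one factor $z$. The claim follows by induction.

In particular, the elements of $\mathcal P_T$ have degree at most $m$. With
probability at least $0.98$, both (\ref{close}) and the conclusion of Lemma
\ref{nodes} hold. A scalar Lipschitz function has the same Lipschitz constant on
symmetric matrices in the Frobenius norm, so (F2) gives
$\|p_j(H_0)-p_j(\Lambda)\|\le cL^{-4}\|p\|_E$. Since $l\le cL$, we deduce from
(\ref{norming}) that
\begin{equation}\label{ev}
 \|\ev(p)\|\ge\frac{\sqrt d}{cL^2}\,\|p\|_E\qquad(p\in\mathcal P_T).
\end{equation}

The columns of $U^*(I-\Pi_T)X$ are the images under $\ev$ of the columns of a
polynomial matrix $\binom J0-z[q_1,\dots,q_T]Z_0$, with $Z_0$ constant. Let $Z(z)$
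be its upper $2k\times2k$ block. Then $\det Z(z)$ has degree at most $T$, and
$\det Z(0)=\det J\ge(2\sqrt d)^{-2k}$. By (F1), there is an $x\in E$ with
$|\det Z(x)|\ge(2\sqrt d)^{-2k}e^{-gT}$. By (\ref{ev}),
$B_T\succeq d(cL^4)^{-1}Z(x)^*Z(x)$. Taking determinants completes the proof.
\end{proof}

\subsection{Estimating what remains unknown}

The observations $\Phi$ and $Y_t$ both impose linear conditions on
$\Theta=H^{-1}$. They confine it to the affine space
\[
 \mathcal L_t=\{\Theta=\Theta^*:\ \Theta Y_t=V_t,\ X_2^*\Theta X_2=\Phi\}.
\]
Once $D$ is known, $G$ is an affine function of $\Theta$, by (\ref{data}). We
show that $\Theta$ is spread out along every line in $\mathcal L_t$.

\begin{lemma}\label{spread}
Let $t$ be regular. Let $\Delta\ne0$ be a symmetric matrix with $\Delta Y_t=0$ and
$X_2^*\Delta X_2=0$, and let $\mathcal B$ be a Borel set of symmetric matrices,
both determined by $\F_t$. Suppose that $\{s:\Theta'+s\Delta\in\mathcal B\}$ has
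measure at most $\eta$ for every $\Theta'$. Then
\[
 \mathbb P\big(\{\Theta\in\mathcal B\}\cap\Omega\mid\F_t\big)
 \le\eta\big(L^c\|\Delta\|_F+c\|\dot G\|_F\big),\qquad
 \dot G=\frac{\xi}{2\mu}X_1^*\Delta X_2 .
\]
\end{lemma}

\begin{proof}
The density of $\Theta$ is proportional to
$\pi(\Theta)=\mathbb E_U\exp(-\|\Theta-U\Lambda^{-1}U^*\|_F^2/(2\xi^2))$, and
\begin{equation}\label{score}
 \|\nabla\log\pi(\Theta)\|_F\le(\|\Theta\|_F+\|\Lambda^{-1}\|_F)/\xi^2 .
\end{equation}
We claim that, at a regular time, the conditional law of $\Theta$ given $\F_t$
has a density on $\mathcal L_t$ proportional to
\begin{equation}\label{posterior}
 \pi(\Theta)\,e^{-\|G\|_F^2/2}\,|\det\Theta|^t .
\end{equation}
For $t=0$, this follows from Bayes' formula for $D$ and the linearity of $\Phi$.

Suppose the claim holds at time $t$. Given $\F_t$, the vector $v=v_{t+1}$ is
fixed. The next observation $y=\Theta^{-1}v$ takes values in a translate of
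$\R(V_t)^\perp$, and its derivative in a direction $\Delta'$ tangent to
$\mathcal L_t$ is $-H\Delta'y$. We factor this derivative into two maps.

The first is $\Delta'\mapsto\Delta'y\in\R(Y_t)^\perp$, which depends only on
observed data. It is onto if $t+1$ is regular. Indeed, the component $w$ of $y$
orthogonal to $\R([X,Y_t])$ is then nonzero. For $a\in\R(Y_t)^\perp$, the matrix
$\Delta'=wa^*+aw^*$ is tangent to $\mathcal L_t$, and
$a\mapsto\Delta'y=\|w\|^2a+(a^*y)w$ is a bijection of $\R(Y_t)^\perp$.

The second is $-H:\R(Y_t)^\perp\to\R(V_t)^\perp$. Since $V_t^*H=Y_t^*$, the
matrix $H$ is block triangular with respect to these subspaces and their
orthogonal complements. The determinant of the second map therefore has modulus
$|\det H|/\det(Y_t^*Y_t)^{1/2}$.

The Jacobian of the observation is thus $|\det\Theta|^{-1}$ times a positive
function of observed data. Its level set consists of the invertible matrices
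in $\mathcal L_{t+1}$. By the coarea formula, conditioning on $y$ restricts the
density to this set and multiplies it by $|\det\Theta|$. This proves the claim.

Now consider a point at which $\|\Theta\|,\|\Theta^{-1}\|,\|G\|\le c_2$, as is
the case on $\Omega$. Let $\lambda=L^c\|\Delta\|_F+c\|\dot G\|_F$. Along the
segment $\Theta+s\Delta$, $|s|\le1/\lambda$, these three norms remain bounded
by a constant. By (\ref{score}), the logarithm of (\ref{posterior}) has
derivative at most $\lambda$ in modulus there. The normalized density on the
line is consequently at most $e\lambda/2$ at the given point. We integrate over
$\mathcal B$ on each line and apply Fubini's theorem.
\end{proof}

As a first consequence, no single product makes much progress.

\begin{lemma}\label{jump}
The probability that $\Omega$ occurs, and that $B_{t+1}\succeq L^{-c}B_t$ fails
at some regular time $t<T$, is at most $0.01$.
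\end{lemma}

\begin{proof}
At a regular time $t$, let $Q$ be an orthonormal basis of $\R((I-\Pi_t)X)$. Let
$Q'$ have $2k$ orthonormal columns orthogonal to $\R([X,Y_t,V_{t+1}])$. Both can
be determined from $\F_t$. Put $Z=Q'^*\Theta Q$.

The direction $\Delta=Q'e_ie_j^*Q^*+Qe_je_i^*Q'^*$ is allowed in Lemma
\ref{spread} and has $\dot G=0$. It changes $Z_{ij}$ at unit speed and fixes the
other entries of $Z$. In particular, $Z$ has a conditional density and is almost
surely invertible. The set on which $|\det Z|$ is less than $\eta$ times the
modulus of the $(i,j)$ cofactor meets each line in this direction in measure at
most $2\eta$. We take $\eta=L^{-c}$ and sum over $i$, $j$ and $t$. Apart from
probability $0.01$, we have $\|Z^{-1}\|\le L^c$ on $\Omega$ at all regular times
$t<T$.

For $a\in\mathbb R^{2k}$, let $r=(I-\Pi_t)Xa$ and $r'=(I-\Pi_{t+1})Xa$. Then
$\Theta(r-r')\in\R(V_{t+1})$, so $ZQ^*r=Q'^*\Theta r=Q'^*\Theta r'$. Hence
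$\|r\|\le L^c\|r'\|$, as required.
\end{proof}

To apply these results to $G$, partition $B_t$ into $k\times k$ blocks. At regular
times, define two norms on $\mathbb R^k$ by
\[
 \alpha_t(u)^2=u^*(B_t^{-1})_{11}\,u,\qquad
 \beta_t(w)^2=w^*\big((B_t)_{22}\big)^{-1}w .
\]
They are nondecreasing in $t$ and equal the usual norm at $t=0$. The determinants
of their two Gram matrices have product $1/\det B_t$.

The numbers $\alpha_t(u)$ and $\beta_t(w)$ are the lengths of the shortest vectors
$\tilde u,\tilde w\in\R(Y_t)^\perp$ with
\[
 X_1^*\tilde u=u,\qquad X_2^*\tilde u=0,\qquad X_2^*\tilde w=w .
\]
The direction $\Delta=(2\mu/\xi)(\tilde u\tilde w^*+\tilde w\tilde u^*)$ is
allowed in Lemma \ref{spread}, and has $\dot G=uw^*$. Suppose, then, that unit
vectors $u,w$ and a Borel set $\mathcal B\subset\mathbb R^{k\times k}$ are
determined by $\F_t$, and that $\mathcal B$ meets every line of direction $uw^*$
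in measure at most $\eta$. We obtain
\begin{equation}\label{line}
 \mathbb P\big(\{G\in\mathcal B\}\cap\Omega\mid\F_t\big)
 \le\eta\big(c_3+L^{c_3}\mu\,\alpha_t(u)\beta_t(w)\big).
\end{equation}
Summing over the possible times shows that this also holds at stopping times.

\subsection{Proof of Theorem \ref{lower}}

Let $\Omega'$ be the part of $\Omega$ on which the estimates of Lemmas
\ref{volume} and \ref{jump} hold, so that $\mathbb P(\Omega')\ge0.95$. On
$\Omega'$, all times are regular, and one step multiplies $\alpha_t(u)\beta_t(w)$
by at most $L^{c_4}$. Set
\[
 \theta=\max(\mu,L^{-c_3-c_4}),\qquad \omega=c_3+L^{c_3+c_4}\theta .
\]
Then $1\le\omega\le c+L^c\nu$. Since $\eps\nu^k=e^{-L}$,
\begin{equation}\label{small}
 \eps\omega^k\le c\eps+L^ce^{-L}.
\end{equation}
By the hypothesis on $\eps$, we may take this to be smaller than any prescribed
positive constant.

\medskip\noindent{\em Step 1: selecting directions.}
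Start with $\mathcal U_1=\mathcal W_1=\mathbb R^k$ and $t_0=0$. For
$i=1,\dots,k$ and $t\ge t_{i-1}-1$, $t\ge0$, let
\[
 \rho_i(t)=\mu\max_{u\in\mathcal U_i,\,\|u\|=1}\alpha_t(u)
 \max_{w\in\mathcal W_i,\,\|w\|=1}\beta_t(w).
\]
For $i<k$, let $t_i$ be the first time $t\ge t_{i-1}$ with $\rho_i(t)>\theta$, or
$T$ if there is none. Let $t_k=T$. Choose unit vectors $u_i,w_i$ that attain the
maxima at time $t_i$, and put
\[
 \mathcal U_{i+1}=\mathcal U_i\cap u_i^\perp,\qquad
 \mathcal W_{i+1}=\mathcal W_i\cap w_i^\perp .
\]
The $t_i$ are stopping times, and $u_i,w_i$ are determined by $\F_{t_i}$. (The
construction is abandoned if an irregular time occurs, which does not happen on
$\Omega'$.) We claim that, on $\Omega'$,
\begin{equation}\label{precision}
 \rho_i(t_i)\le L^{c_4}\theta\quad(i<k),\qquad
 \rho_k(T)\le\theta+L^c\nu^ke^{gT}.
\end{equation}

Let $i<k$. If $t_i=0$, then $\rho_i(t_i)=\mu\le\theta$. Otherwise
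$\rho_i(t_i-1)\le\theta$. This holds by definition when $t_i>t_{i-1}$, and by
induction when $t_i=t_{i-1}$, because $\rho_i\le\rho_{i-1}$. The first inequality
now follows from the bound on a single step.

If $\rho_i(t_i)\le\theta$ for some $i<k$, then $t_i=T$ and $\rho_k(T)\le\theta$.
Suppose instead that $\rho_i(t_i)>\theta$ for all $i<k$. Being a maximizer, $u_i$
is orthogonal to $\mathcal U_{i+1}$ in the inner product of $\alpha_{t_i}$. Its
distance from $\mathcal U_{i+1}$ in the larger norm $\alpha_T$ is therefore at
least $\alpha_{t_i}(u_i)$. The product of these distances is the square root of
the Gram determinant of $\alpha_T$. The same argument applies to $\beta_T$, so
\[
 \theta^{k-1}\rho_k(T)\le\prod_{i=1}^k\rho_i(t_i)\le\mu^k(\det B_T)^{-1/2}.
\]
Lemma \ref{volume} and $\theta\ge L^{-c}$ give the second inequality.

\medskip\noindent{\em Step 2: the first $k-1$ directions do not suffice.}
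For $0\le i<k$, define a linear functional on $\mathcal U_{i+1}$ by
\[
 \phi_i(u)=\det\big([u_1,\dots,u_i,u]^*\,[Gw_1,\dots,Gw_i,f]\big).
\]
Then $\|\phi_0\|=1$. Let $1\le i<k$, and replace $G$ by $G+s\,aw_i^*$ with
$a\in\mathcal U_i$, keeping the selected directions fixed. The functional
$\phi_{i-1}$ does not change. Expansion along the $i$th column shows that
$\phi_i(u)$ changes by
\[
 s\big[(u_i^*a)\,\phi_{i-1}(u)-(u^*a)\,\phi_{i-1}(u_i)\big].
\]
For $a=u_i$, the speed of $\phi_i$ is the norm of the restriction of $\phi_{i-1}$
to $\mathcal U_{i+1}$. For a unit vector $a\in\mathcal U_{i+1}$, chosen at time
$t_i$, the speed is $|\phi_{i-1}(u_i)|$. One of the two is at least
$\|\phi_{i-1}\|/\sqrt2$.

The set of $G$ with $\|\phi_i\|<\eta\|\phi_{i-1}\|$ is thus a union of two sets,
each meeting the lines of one of these two directions in measure at most $3\eta$.
We apply (\ref{line}) at time $t_i$, on the $\F_{t_i}$-measurable event
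$\rho_i(t_i)\le L^{c_4}\theta$. It follows that
\[
 \mathbb P\big(\{\|\phi_i\|<\eta\|\phi_{i-1}\|\}\cap\Omega'\big)\le6\eta\omega .
\]
Take $\eta=1/(120k\omega)$. There is then an event $\Omega''\subset\Omega'$, of
probability at least $0.9$, on which
\begin{equation}\label{minor}
 \big|\det[Gw_1,\dots,Gw_{k-1},f]\big|=\|\phi_{k-1}\|\ge\eta^{k-1}.
\end{equation}

\medskip\noindent{\em Step 3: the last direction.}
With probability at least $1/3$, both $\Omega''$ and (\ref{success}) occur. In
that case, substituting $f=G\hat y+(f-G\hat y)$ in (\ref{minor}) gives
$\eta^{k-1}\le c|w_k^*\hat y|+c\eps$. By (\ref{small}),
\begin{equation}\label{speed}
 |w_k^*\hat y|\ge\omega^{1-k}/c .
\end{equation}
Both (\ref{speed}) and the second inequality of (\ref{precision}) are
$\F_T$-measurable conditions.

Along a line of direction $u_kw_k^*$, the vector $G\hat y$ moves with speed
$|w_k^*\hat y|$. Under (\ref{speed}), the set of $G$ satisfying (\ref{success})
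meets each such line in measure at most $c\eps\omega^{k-1}$. A last application
of (\ref{line}) yields
\[
 \frac13\le c\eps\omega^{k-1}\big(\omega+L^c\nu^ke^{gT}\big)
 \le c\eps\omega^k+L^ce^{gT-L}.
\]
The first term on the right is at most $1/6$, by (\ref{small}). Therefore
$gT\ge L-c\log L$. \qed

\section{General well-conditioned matrices}\label{sec:general}

The class emphasized in \cite{SGG} is defined by a bound on
$\sigma_1/\sigma_{n-k}$, with no assumption on the eigenvalues. Products with
$A^*$ must then be allowed, since without them even orthogonal systems can
require $n$ products \cite{DEM}. Our results give the leading constant for this
class as well.

\begin{corollary}
Fix $\kappa>1$. In the definition of admissibility, replace the conditions on $A$
by the requirement that it have nullity $k$ and nonzero singular values in
$[1,\kappa]$. Let $T$ be the least number of products with $A$ or $A^*$ that
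gives an $\eps$-solution of every such problem with probability at least $1/2$.
If $\nu,\eps\le1/c$ and $n\ge cL^2$, where $c=c(k,\kappa)$, then
\[
 L-c\log L\ \le\ \frac T2\,\log\frac{\kappa+1}{\kappa-1}\ \le\
 L+\log n+c\log(L+\log n).
\]
\end{corollary}

\begin{proof}
The class contains the symmetric matrices of nullity $k$ with nonzero spectrum in
$E=[-\kappa,-1]\cup[1,\kappa]$. For this set,
$g=\frac12\log\frac{\kappa+1}{\kappa-1}$, so Theorem \ref{lower} gives the lower
bound.

For the upper bound, apply Theorem \ref{upper} to $A^*Ax=A^*b$, $C^*x=f$, with
$\tau=1$, $E=[1,\kappa^2]$ and tolerance $\eps/\kappa$. Now
$g=\log\frac{\kappa+1}{\kappa-1}$, and each iteration uses two products. The
result is an $\eps$-solution of (\ref{problem}), because
$\|A^*b\|\le\kappa\|b\|$ and $\|A^*r\|\ge\|r\|$ for $r\in\R(A)$.
\end{proof}

For large $\kappa$, the leading term is approximately
$\kappa\,(k\log(1/\nu)+\log(1/\eps))$.

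\section{Conclusions}

In the worst case, each rank-completing constraint costs as much as one
unconstrained solve to accuracy $\nu$, even though only one vector is sought. A
single run of GMRES on $A+PC^*$ pays this price and little more, provided that the
entries of $P$ are of unit size.

The analysis has three limitations. An additive gap of $(\log n)/g$ remains
between Theorems \ref{upper} and \ref{lower}, so the leading constant is
determined only when $\log n=o(L)$. The constants in the lower-order terms, and
the required smallness of $\nu$ and $\eps$, depend on $k$ and $E$. Finally, the
results concern exact arithmetic. A larger $P$ can increase the condition number
of $M$, and we have not studied its effect on attainable accuracy.

\end{document}
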